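# On the optimality of the Gittins index rule for multiple plays with nonnegative, separated indices: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pandelis and Teneketzis (1999) gave a separation condition on Gittins indices for the optimality of operating, at every instant, the $m$ projects of highest index. We give a short, self-contained proof of their theorem for general stochastic reward processes. In place of their interchange argument we use only the fact that a concave function lies below its tangents. We make two conventions explicit: indices are nonnegative, and separation excludes positive ties between the running minima of the indices of different projects. Examples show that the theorem is false without either convention. The proof needs separation only between operated and idle projects along the trajectory of the index rule. We apply this weaker condition to parallel queues.

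**Key words:** Multi-armed bandits, multiple plays, Gittins index, concavity

## 1 Introduction

In the multi-armed bandit problem with multiple plays, $n$ independent projects compete for $m$ processors. A project that is operated yields a reward and advances by one step, and an idle project does neither. Rewards are discounted by a factor $\beta$, $0<\beta<1$. The *Gittins index rule* operates the $m$ projects whose current indices are highest.

For $m=1$ the rule is optimal (Gittins and Jones (1974)). Later proofs include those of Varaiya et al. (1985), who dropped the Markov assumption, Mandelbaum (1986), Weber (1992), El Karoui and Karatzas (1993), and Tsitsiklis (1994); see Niño-Mora (2023) for a review. For $m>1$ the rule can fail, and Glazebrook and Wilkinson (2000) designed other index-based policies with performance guarantees. Pandelis and Teneketzis (1999) obtained exact optimality when the running minima of the indices of different projects are separated by a factor $1-\beta$.

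Theirs is the only proof of this result that we know. It first replaces the rewards by those running minima, using two claims quoted without proof from Ishikida (1992). It then recasts the problem as one of scheduling families of jobs under precedence constraints. The scheduling problem is solved by an interchange that may displace infinitely many operations and is repeated indefinitely.

We keep the first step and prove it directly from the definition of the index. The idea of that step is not ours: the running minimum is Mandelbaum's envelope and Weber's prevailing charge, and Lemmas 2–4 below amount to Ishikida's two claims. Our contribution is to replace all the rest by one inequality (Lemma 1), an instance of the classical first-order test for the maximum of a concave function. The proof of the main theorem modifies no policy and assumes no result on bandits or optimal stopping.

The theorem needs two conventions that its printed statement omits. Indices must be nonnegative, and the envelopes of different projects must not share a positive value. We show that neither convention can be dropped. With them we obtain both the deterministic and the stochastic theorem of Pandelis and Teneketzis, as well as their refinement for terminating rewards, all under a weaker separation condition.

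Section 2 proves the inequality for deterministic nonincreasing rewards. Section 3 proves the theorem and discusses its hypotheses. Section 4 treats parallel queues, and Section 5 concludes.

## 2 The deterministic problem with nonincreasing rewards

### 2.1 Problem formulation

Let $1\le m<n$. A *schedule* $A$ is a sequence $A(0),A(1),\ldots$ of $m$-element subsets of $\{1,\ldots,n\}$. The projects in $A(t)$ are operated at time $t$, and

$$N_i(t)=\#\{s<t: i\in A(s)\}$$

counts the earlier operations of project $i$. In this section the successive rewards of project $i$ are numbers $g_i(0)\ge g_i(1)\ge\cdots\ge0$, so that $A$ earns

$$W(A)=\sum_{t=0}^\infty\beta^t\sum_{i\in A(t)}g_i(N_i(t)).\tag{1}$$

We compare $A$ with a second schedule $A^*$, whose counts are $N_i^*(t)$. The current reward of project $i$ under $A^*$, whether or not it is operated, is

$$c_i(t)=g_i(N_i^*(t)).\tag{2}$$

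### 2.2 A tangent inequality

**Lemma 1.** *Suppose that $(1-\beta)c_i(t)\ge c_j(t)$ for all $t$, all $i\in A^*(t)\setminus A(t)$ and all $j\in A(t)\setminus A^*(t)$. Then $W(A)\le W(A^*)$.*

*Proof.* Put $G_i(l)=\sum_{k<l}g_i(k)$. Since $\beta^s=(1-\beta)\sum_{t\ge s}\beta^t$,

$$W(A)=(1-\beta)\sum_{t=0}^\infty\beta^t\sum_{i=1}^nG_i(N_i(t+1)).$$

The function $G_i$ is concave, so on the nonnegative integers it lies below the line that meets it at $N_i^*(t)$ and $N_i^*(t)+1$. This line has slope $c_i(t)$, and $N_i^*(t+1)$ is one of those two points. Hence

$$G_i(N_i(t+1))-G_i(N_i^*(t+1))\le c_i(t)\sum_{s=0}^t\big(1_{\{i\in A(s)\}}-1_{\{i\in A^*(s)\}}\big).$$

Multiply by $(1-\beta)\beta^t$ and sum over $i$ and $t$. All series converge absolutely, and we obtain

$$W(A)-W(A^*)\le\sum_{s=0}^\infty\beta^s\Big(\sum_{j\in A(s)}w_j(s)-\sum_{i\in A^*(s)}w_i(s)\Big),\tag{3}$$

where $w_i(s)=(1-\beta)\sum_{t\ge s}\beta^{t-s}c_i(t)$. As $c_i$ is nonnegative and nonincreasing,

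$$(1-\beta)c_i(s)\le w_i(s)\le c_i(s).\tag{4}$$

The hypothesis therefore gives $w_i(s)\ge w_j(s)$ for $i\in A^*(s)\setminus A(s)$ and $j\in A(s)\setminus A^*(s)$. These two sets have the same size, so each bracket in (3) is at most zero. ■

## 3 The stochastic problem with multiple plays

### 3.1 Problem formulation

The $(l+1)$th operation of project $i$ now yields a random reward $Z_i(l)$, with no monotonicity in $l$. The σ-field $\mathcal F_i(l)$ describes what is known about the project after $l$ operations. We assume:

**(A1)** $\mathcal F_i(l)\subset\mathcal F_i(l+1)$.

**(A2)** The σ-fields $\mathcal G_i=\bigvee_l\big(\mathcal F_i(l)\vee\sigma(Z_i(l))\big)$, $i=1,\ldots,n$, are independent.

**(A3)** $E\sum_l\beta^l|Z_i(l)|<\infty$, so that expected rewards are well defined.

Relations between random variables are understood almost surely. A *policy* is a random schedule that uses only the information acquired so far. That is, every event $\{A(t)=B,\ N_1(t)=l_1,\ldots,N_n(t)=l_n\}$ belongs to $\bigvee_i\mathcal F_i(l_i)$. With $E_0$ denoting expectation given $\bigvee_i\mathcal F_i(0)$, the objective is to maximize

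$$V(A)=E_0\sum_{t=0}^\infty\beta^t\sum_{i\in A(t)}Z_i(N_i(t)).$$

Deterministic rewards are the special case of trivial σ-fields.

The *Gittins index* and its *envelope* are

$$v_i(l)=\operatorname*{ess\,sup}_{\tau>l}\frac{E\{\sum_{s=l}^{\tau-1}\beta^sZ_i(s)\mid\mathcal F_i(l)\}}{E\{\sum_{s=l}^{\tau-1}\beta^s\mid\mathcal F_i(l)\}},\qquad g_i(l)=\min_{s\le l}v_i(s).\tag{5}$$

Here $\tau$ ranges over stopping times of $\mathcal F_i(\cdot)$. We allow $\tau=\infty$, which by dominated convergence does not change the supremum. An *index rule* is any policy that always operates $m$ projects with the largest values of $v_i(N_i(t))$.

Our last assumption holds, in particular, whenever rewards are nonnegative.

**(A4)** $v_i(l)\ge0$ for all $i$ and $l$.

On each sample path the envelopes are then reward sequences as in Section 2, and we define $W$ and $c_i$ by (1) and (2).

### 3.2 Preliminaries

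To compare $V$ with $W$ we use the excess of the future rewards over the envelope,

$$Y_i(l)=\sum_{s\ge l}\beta^{s-l}\big(Z_i(s)-g_i(s)\big),\qquad U_i(l)=E\{Y_i(l)\mid\mathcal F_i(l)\}.$$

By (A3), $v_i(0)$ is integrable. Since $0\le g_i(s)\le v_i(0)$, so is $M_i=\sum_s\beta^s|Z_i(s)-g_i(s)|$.

**Lemma 2.** *We have $U_i(l)\ge0$, with equality on the event $\{v_i(l)=g_i(l)\}$. In particular, $U_i(0)=0$.*

*Proof.* Drop the subscript $i$. Given a stopping time $\tau_r>r$ for each $r$, cut $\{l,l+1,\ldots\}$ into consecutive blocks, where a block that starts at $r$ is $[r,\tau_r)$. The event $B_r$ that a block starts at $r$ belongs to $\mathcal F(r)$. Hence

$$\beta^lU(l)=\sum_{r\ge l}E\{1_{B_r}D_r\mid\mathcal F(l)\},\qquad D_r=E\Big\{\sum_{s=r}^{\tau_r-1}\beta^s\big(Z(s)-g(s)\big)\Bigm|\mathcal F(r)\Big\}.$$

We choose the $\tau_r$ in two ways.

First, let $\tau_r$ achieve a ratio greater than $v(r)-\varepsilon$ in (5). Such a time exists: the essential supremum is a supremum along a sequence, and selecting the first suitable member is an $\mathcal F(r)$-measurable choice. Since $g(s)\le v(r)$ for $s\ge r$, we get $D_r\ge-\varepsilon\beta^r/(1-\beta)$. Thus $U(l)\ge-\varepsilon/(1-\beta)^2$ for every $\varepsilon>0$.

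Second, let $\tau_r=\inf\{s>r:v(s)=g(s)\}$, so that $g$ is constant on each block. On $\{v(l)=g(l)\}$ every block starts at some $r$ with $v(r)=g(r)$. The constant is then $v(r)$, and (5) gives $D_r\le0$. Thus $U(l)\le0$ on this event. ■

**Lemma 3.** *For every policy $A$,*

$$V(A)=E_0W(A)-(1-\beta)\,E_0\sum_{t=0}^\infty\beta^t\sum_{i\notin A(t)}U_i(N_i(t)).\tag{6}$$

*Proof.* Fix $i$ and put $X(t)=\beta^tY_i(N_i(t))$. The difference $X(t)-X(t+1)$ equals $\beta^t(Z_i-g_i)(N_i(t))$ if $i\in A(t)$, and $(1-\beta)X(t)$ otherwise. Also,

$$|X(t)|\le\beta^{t-N_i(t)}\sum_{s\ge N_i(t)}\beta^s|Z_i(s)-g_i(s)|\longrightarrow0,$$

because $N_i(t)$ or $t-N_i(t)$ tends to infinity. Summing the differences gives

$$Y_i(0)=\sum_{t:\,i\in A(t)}\beta^t(Z_i-g_i)(N_i(t))+(1-\beta)\sum_{t:\,i\notin A(t)}\beta^tY_i(N_i(t)).\tag{7}$$

Each of the two terms on the right is dominated by $M_i$, even with absolute values inside the sums. For the second, note that $t-N_i(t)$ takes distinct values at distinct idle times.

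The σ-field $\mathcal F_i(l)\vee\bigvee_{j\ne i}\mathcal G_j$ contains the initial information and the event $\{i\notin A(t),\,N_i(t)=l\}$. By (A2), the conditional expectation of $Y_i(l)$ given this σ-field is $U_i(l)$. We may therefore replace $Y_i$ by $U_i$ when we apply $E_0$ to (7). Now use $U_i(0)=0$ and sum over $i$. ■

**Lemma 4.** *Let $A^*$ be an index rule, $i\in A^*(t)$ and $j\notin A^*(t)$. Then*

$$c_i(t)\ge c_j(t)=v_j(N_j^*(t)).$$

*Proof.* Let $\lambda(t)$ be the largest index of an idle project, that is, the $(n-m)$th smallest current index. The $n-m$ idle projects keep their indices, so $\lambda(t+1)\le\lambda(t)$. Hence every operation up to and including time $t$ takes place at an index of at least $\lambda(t)$. For project $i$ this gives $c_i(t)\ge\lambda(t)$. For project $j$, all earlier indices are at least $\lambda(t)$ and the current one is at most $\lambda(t)$, so the current one is the minimum. ■

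### 3.3 Optimality of the Gittins index rule

The values taken by $g_i$ are the numbers that Pandelis and Teneketzis denote by $v_i(\tau_i^k)$; see their equations (5) and (6). Their conditions (R1) and (R1′) therefore read as follows.

**(R)** For $i\ne j$ and all $k,l$, if $g_i(k)>g_j(l)$ then $(1-\beta)g_i(k)\ge g_j(l)$.

The convention on ties is:

**(T)** For $i\ne j$ and all $k,l$, if $g_i(k)=g_j(l)$ then both are zero.

Together, (R) and (T) are just (R) with "$>$" replaced by "$\ge$". We need only the following condition on a given index rule $A^*$.

**(S)** $(1-\beta)c_i(t)\ge c_j(t)$ for all $t$, all $i\in A^*(t)$ and all $j\notin A^*(t)$.

**Theorem 1.** *Assume (A1)–(A4). An index rule that satisfies (S) is optimal. In particular, under (R) and (T) every index rule is optimal.*

*Proof.* Let $A^*$ be an index rule satisfying (S), and let $A$ be any policy. Then

$$V(A)\le E_0W(A)\le E_0W(A^*)=V(A^*).$$

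The first inequality follows from (6) and $U_i\ge0$. The second is Lemma 1, applied on each sample path. For the equality, Lemma 4 shows that $v_j=g_j$ for every project $j$ left idle by $A^*$, so by Lemma 2 the last term of (6) vanishes.

Finally, Lemma 4 gives $c_i(t)\ge c_j(t)$ for operated $i$ and idle $j$, so (R) and (T) imply (S). ■

The refinement for terminating rewards follows from the same proof. Suppose that at most $L$ of the terms $g_i(l)$ are positive, counting over all $i$ and $l$. By Lemma 4, an index rule uses up at least one of them in each period while any remain, so $c_j(t)=0$ for all $j$ and all $t\ge L$. The upper bound in (4) improves to $w_j(s)\le(1-\beta^L)c_j(s)$. Theorem 1 therefore remains true when the right sides of the separation inequalities in (R) and (S) are multiplied by $1-\beta^L$. This is condition (R2) of Pandelis and Teneketzis.

### 3.4 Discussion

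Inequality (3) explains the factor $1-\beta$. The marginal value $w_i(s)$ of an operation is a discounted average of the present and future envelope values of the project, and the present value has weight $1-\beta$. Under separation, ranking the projects by present values also ranks them by marginal values.

Theorems 1 and 2 of Pandelis and Teneketzis are printed with (R) but without (T) or (A4). The following deterministic examples show that neither can be omitted. In both, $n=3$, $m=2$ and $\beta=1/2$.

*Example 1 (positive ties).* Give each project the rewards $2,3,0,0,\ldots$. Its indices are $7/3,3,0,\ldots$ and its envelope is $7/3,7/3,0,\ldots$, so (R) and (A4) hold. However ties are broken, an index rule completes two projects before starting the third, and earns

$$4+\tfrac62+\tfrac24+\tfrac38=\tfrac{63}8.$$

The schedule that begins $\{1,2\},\{1,3\},\{2,3\}$ earns $4+\frac52+\frac64=8$. Thus no index rule is optimal.

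*Example 2 (negative indices).* Let

$$Z_1=(-1,-10,-10,\ldots),\quad Z_2=(-2,-11,-11,\ldots),\quad Z_3=(-3,-3,-12,-12,\ldots).$$

Rewards, indices and envelopes coincide, and (T) holds. So does (R), because $(1-\beta)x>x$ for $x<0$. In successive periods the index rule collects $-3,-13,-13,-21,-21,\ldots$. The schedule $\{1,3\},\{2,3\},\{1,2\},\{1,2\},\ldots$ collects $-4,-5,-21,-21,\ldots$, which is better by $-1+\frac82-\frac84=1$.

Many ties are harmless. Under (R), condition (S) fails only at a positive tie between an operated and an idle project. For deterministic nonincreasing rewards, the interchange of Pandelis and Teneketzis shows that even these ties can be broken optimally. Lemma 1 recovers this as well.

**Proposition 1.** *If the rewards are deterministic, nonnegative and nonincreasing, and (R) holds, then some index rule is optimal.*

*Proof.* Here $Z_i=v_i=g_i$ and $V=W$. In the product topology the set of schedules is compact and $W$ is continuous, so there is an optimal schedule $A$. For $s=0,1,\ldots$ in turn, replace $A(s)$ by a set of $m$ projects with the largest current rewards, retaining as many members of $A(s)$ as possible. Each project added has a strictly larger current reward than each project removed. By (R) and Lemma 1, the new schedule is still optimal. These schedules converge to an index rule, which is optimal by continuity. ■

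## 4 An application: Parallel queues without arrivals

Consider the model in Section 4 of Pandelis and Teneketzis (1999), with $n$ finite queues, $m$ servers and at most one server per queue. Service times are independent. In queue $j$ they are distributed as $\sigma_j$, with nondecreasing hazard rate, and the holding cost is $h_j>0$. By the index computation given there, the envelope of queue $j$ equals

$$\bar v_j=\frac{h_jE\beta^{\sigma_j}}{1-E\beta^{\sigma_j}}$$

as long as the queue is nonempty. Afterwards it is zero. Number the queues so that $\bar v_1\ge\cdots\ge\bar v_n>0$.

**Corollary 1.** *In this model, if $(1-\beta)\bar v_k\ge\bar v_{k+1}$ for $m\le k<n$, then every index rule is optimal.*

*Proof.* We verify (S), which is trivial when the idle queue $j$ is empty. If it is nonempty, Lemma 4 gives $c_i(t)=\bar v_i\ge\bar v_j$ for each of the $m$ queues $i$ in service. Since $\bar v_m>\bar v_{m+1}>\cdots>\bar v_n$, this forces $j>m$ and $i<j$. Hence $(1-\beta)\bar v_i\ge(1-\beta)\bar v_{j-1}\ge\bar v_j$. ■

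Unlike condition (L1) of Pandelis and Teneketzis, this requires no separation among the $m$ best queues.

## 5 Conclusions

Once rewards are replaced by their envelopes, the total reward is concave in the numbers of operations. For nonnegative indices, separation between operated and idle projects ensures that the index rule passes the first-order test for a maximum. This proves the theorem of Pandelis and Teneketzis under the two conventions, (A4) and (T), without which it is false. Condition (S) is only sufficient, and we have not characterized all problems for which the index rule is optimal.

## References

[1] El Karoui N, Karatzas I (1993) General Gittins index processes in discrete time. Proceedings of the National Academy of Sciences USA 90:1232–1236

[2] Gittins JC, Jones DM (1974) A dynamic allocation index for the sequential design of experiments. In: Gani J, Sarkadi K, Vincze I (eds.) Progress in statistics. North-Holland, Amsterdam, pp. 241–266

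[3] Glazebrook KD, Wilkinson DJ (2000) Index-based policies for discounted multi-armed bandits on parallel machines. The Annals of Applied Probability 10:877–896

[4] Ishikida T (1992) Informational aspects of decentralized resource allocation. Ph.D. Thesis, University of California, Berkeley (cited as reported in [7])

[5] Mandelbaum A (1986) Discrete multi-armed bandits and multi-parameter processes. Probability Theory and Related Fields 71:129–147

[6] Niño-Mora J (2023) Markovian restless bandits and index policies: A review. Mathematics 11:1639. arXiv:2601.13045

[7] Pandelis DG, Teneketzis D (1999) On the optimality of the Gittins index rule for multi-armed bandits with multiple plays. Mathematical Methods of Operations Research 50:449–461

[8] Tsitsiklis JN (1994) A short proof of the Gittins index theorem. The Annals of Applied Probability 4:194–199

[9] Varaiya P, Walrand J, Buyukkoc C (1985) Extensions of the multiarmed bandit problem: The discounted case. IEEE Transactions on Automatic Control 30:426–439

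[10] Weber RR (1992) On the Gittins index for multiarmed bandits. The Annals of Applied Probability 2:1024–1033
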